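\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{lem}{\textit{Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{x^\ast}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RK}{\texttt{RK}}
\newcommand{\qRK}{\texttt{qRK}}
\newcommand{\dqRK}{\texttt{dqRK}}
\newcommand{\ldqRK}{\texttt{ldqRK}}
\allowdisplaybreaks

\title{The Error Horizon of Quantile-RK on Sparse Matrices\\ and its Removal by Local Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile-based Kaczmarz methods solve $Ax=b$ when part of $b$ is corrupted, but on sparse matrices they have been seen to stop short of the solution. We show that this failure requires neither corruption nor a shortage of equations. On a sufficiently tall random matrix with $n$ columns and $s$ nonzero entries per row, the iterates converge almost surely to a vector with an exact, deterministic number of wrong coordinates. This number is zero only if $s>(1-q_1)n$, where $q_1$ is the upper quantile. We also determine the size of the final error when the supply of equations is unlimited. For an explicit constant $I$, it is exponentially small in $s$ when $s$ is below $(\ln n)/I$, and doubly exponentially small above that point. Finally, we show that computing the quantiles column by column removes the failure at the same order of cost. The resulting method converges at the order of the randomized Kaczmarz rate for every $s\geq3$, even if an adversary corrupts a constant fraction of the equations containing each unknown.
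\end{abstract}

\centerline{\textbf{Key Words:} Kaczmarz method, quantile methods, sparse matrices, error horizon, metastability}

\section{Introduction}

Many large systems of equations
\begin{equation}
Ax=b, \label{eq:sys}
\end{equation}
such as those of tomography and surveying, involve only a few unknowns in each equation. They are a natural setting for the Kaczmarz method \cite{kacz}, which projects onto one equation at a time and so changes only a few coordinates per step. Its randomized version \RK{} converges linearly on every consistent system of full column rank \cite{RK}. When $b$ is perturbed, \RK{} only reaches an error horizon proportional to the perturbation \cite{needell}.

To cope with a few very large corruptions, Haddock, Needell, Rebrova and Swartworth \cite{HNRS} introduced \qRK{}, which refuses every equation whose residual exceeds a quantile of all the residuals. Steinerberger \cite{stein} gave a deterministic condition for its convergence. Battaglia and Ma \cite{BM} added a lower quantile, which discards unproductive equations, and obtained the faster method \dqRK{}.

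At the end of \cite{BM}, the authors report that both methods often fail on sparse matrices. The error levels off at a horizon, which \dqRK{} reaches sooner than \qRK{}. They suggest that such matrices have too little redundancy to survive the corruption, and they leave the phenomenon open. In this work we explain it for sparse Gaussian matrices, where the cause is the selection rule itself. Once the error in one coordinate is unusually large, nearly all equations containing that coordinate look corrupted, and the method stops correcting it. We determine how many coordinates are lost in this way and how large the resulting error is, and we show how to prevent it.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_0$ for the number of nonzero entries. The rows $a_i$ of $A\in\R^{m\times n}$ have unit norm, and $e_S$ is the restriction of a vector $e$ to the coordinates in $S$. The true solution is $\x$, and $e_k=x_k-\x$. Row $i$ is \emph{corrupted} if $b_i\neq\ip{a_i}{\x}$.

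The \emph{rank} of a row in a set of rows is its position when that set is sorted by increasing absolute residual, with ties broken arbitrarily. We fix $0\leq q_0<q_1<1$, put $w=q_1-q_0$, and assume that $q_0m$ and $q_1m$ are integers. The letters $c,C$ denote positive constants that may change between lines. They never depend on $n$, $m$ or the sparsity $s$. The phrase ``with high probability'' means with probability tending to one as $n\to\infty$.

\subsection{Background}
Algorithm \ref{alg:dq} is the method of \cite{BM}. The choice $q_0=0$ gives \qRK{}, so all of our statements about \dqRK{} include \qRK{}. We call the rows in $\mathcal A$ \emph{admissible}.

\begin{algorithm}[H]
\caption{Double Quantile-Based Randomized Kaczmarz Method (\dqRK{})}\label{alg:dq}
\begin{algorithmic}
\State \textbf{Inputs:} $A,\,b,\,q_0,\,q_1,\,x_0$
\For{$k=0,1,\dots$}
\State $\mathcal A\gets$ the rows whose rank in $[m]$ at $x_k$ lies in $(q_0m,\,q_1m]$
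\State Select $i\in\mathcal A$ uniformly
\State $x_{k+1}\gets x_k+(b_i-\ip{a_i}{x_k})a_i$
\EndFor
\end{algorithmic}
\end{algorithm}

If a fraction $\beta$ of the rows is corrupted, the guarantees of \cite{stein,BM}, and the error horizon bounds of \cite{BM2}, require every submatrix with $(q_1-\beta)m$ rows to have full column rank. This fails as soon as one column has at most $(1-q_1)m$ nonzero entries. The random model of \cite{HNRS} asks for entries with bounded densities, so it also excludes sparse matrices. These conditions are only sufficient, and their failure does not tell us what the iterates do.

More recent work treats streams of equations \cite{stream}, general residual weights \cite{weighted}, and the horizon caused by dense noise \cite{SR}. The horizon studied here is present when there is no noise at all. Outside the Kaczmarz literature, Chen, Koehler, Moitra and Yau \cite{CKMY} handle arbitrary matrices with randomly located corruptions by semidefinite programming. A qualitative relative of our phenomenon is the fragmentation of opinions in bounded confidence models \cite{deffuant}.

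\section{Contributions}\label{sec:contrib}

Let $3\leq s\leq n$. We denote by $\nu$ the law of a unit vector $a\in\R^n$ whose support $S$ is a uniformly random $s$-subset of $[n]$, and for which $a_S$ is uniform on the unit sphere of $\R^S$. An \emph{$s$-sparse Gaussian matrix} has independent rows with law $\nu$. For $m\geq Cn\ln n$ such a matrix is well conditioned with high probability, and \RK{} contracts the expected squared error by $1-c/n$ per step.

Our first two theorems concern the consistent system $b=A\x$. They also cover gross corruptions. Suppose that $\beta m<(1-q_1)m$ rows, chosen independently of $A$, are each corrupted by more than $2\|e_0\|$. These rows always have the largest residuals, so the method runs on the remaining rows with quantiles $q_0/(1-\beta)$ and $q_1/(1-\beta)$.

The probability that a row avoids $k$ given columns is $\pi_k=\binom{n-k}{s}/\binom ns$. Put
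\[
\ell=\max\{k:\pi_k>q_1\},\qquad \delta=\min\Big\{w,\ \min_{0\leq k\leq n}|\pi_k-q_1|\Big\}.
\]

\begin{theorem}\label{thm:limit}
Suppose $\delta>0$, and let $A$ be an $s$-sparse Gaussian matrix with $m\geq Cns^2\delta^{-4}$, where $C$ is an absolute constant. With probability at least $1-e^{-n}$, the following holds for all $\x$ and $x_0$ with $\|x_0-\x\|_0>\ell$. The iterates of \dqRK{} on $Ax=A\x$ converge almost surely, and their limit satisfies
\[
\|x_\infty-\x\|_0=\ell.
\]
In particular, they converge to $\x$ with probability one if $s>(1-q_1)n$, and with probability zero if $s<(1-q_1)n$.
\end{theorem}

For fixed $s$ we have $\ell\sim(1-q_1^{1/s})n$. With $q_1=0.8$ and $s=3$, about $7\%$ of the unknowns are never found, however many equations are added. Outside a set of $q_1$ of measure $O(1/n)$ we have $\delta\geq\min\{w,n^{-2}\}$, so a polynomial number of rows meets the hypothesis.

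Theorem \ref{thm:limit} does not say how wrong these coordinates are. To answer this we pass to the \emph{streaming model}, which is the case $m=\infty$. Give each row $a\sim\nu$ an independent uniform label to break ties, and let $U(a,e)$ be the quantile level of $|\ip ae|$ under $\nu$. Thus $U(a,e)$ is uniform on $[0,1]$. At step $k$, a fresh row is drawn from $\nu$ conditioned on $q_0<U(a,e_k)\leq q_1$, and $e_{k+1}=e_k-\ip a{e_k}a$. The norm of the error never increases, so we may define the \emph{error horizon}
\[
H=\lim_{k\to\infty}\|e_k\|^2/\|e_0\|^2 .
\]

Let $Z$ be a standard normal variable, define $z_i\geq 0$ by $\PP(|Z|\leq z_i)=q_i$, and let $W_v$ be the event $z_0<\sqrt{1+v^2}\,|Z|\leq z_1$. Set
\begin{equation}\label{eq:ham}
\kappa(v)=\frac1w\E\big[Z^2\one_{W_v}\big],\qquad
\Lambda(v,p)=\frac1w\E\Big[\big(e^{(p^2/2-pv)Z^2}-1\big)\one_{W_v}\Big]+\frac{\kappa(0)}2\,pv .
\end{equation}
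For $v\geq0$, let $p(v)$ be the largest root of $\Lambda(v,\cdot)$, and put
\[
I=I(q_0,q_1)=\int_0^\infty p(v)\,dv .
\]
Lemma \ref{lem:ham} below shows that $0<I<\infty$.

\begin{theorem}[Main Result]\label{thm:main}
Let $n\to\infty$ and $s\to\infty$ with $(\ln n)/s\to\lambda\in(0,\infty]$. Suppose the initial error is spread out, in the sense that $n\|e_0\|_\infty^2/\|e_0\|^2=o(s)$. Then, in probability, streaming \dqRK{} satisfies
\[
\frac1s\ln\frac1H\longrightarrow I\quad\text{if }\lambda>I,
\qquad\qquad
\frac1s\ln\ln\frac1H\longrightarrow I-\lambda\quad\text{if }\lambda<I .
\]
The same limits hold for a finite $s$-sparse Gaussian matrix independent of $e_0$, with $\|e_K\|^2/\|e_0\|^2$ in place of $H$, whenever $s^2n+e^{sI}\leq K\leq m^{1/3}$.
\end{theorem}

For $s\sim t\ln n$, the theorem reads
\[
H=n^{-tI+o(1)}\quad\text{if }tI<1,\qquad\qquad H=\exp\big(-n^{tI-1+o(1)}\big)\quad\text{if }tI>1 .
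\]
Thus $s=(\ln n)/I$ is a sharp threshold. Below it, the attainable accuracy is at best polynomial in $n$. Above it, the method still fails, but at an error smaller than every power of $n$.

The mechanism is as follows. Measure each coordinate of the error in units of $\sqrt{s/n}\,\|e\|$. Over $n$ steps, a coordinate of size $v$ shrinks at relative rate $\kappa(v)$, while the unit shrinks at rate $\kappa(0)/2$. A coordinate with $\kappa(v)<\kappa(0)/2$ therefore falls further and further behind. Random fluctuations carry each coordinate past this barrier at rate about $e^{-sI}$. If $ne^{-sI}$ is large, many coordinates are lost at once. Otherwise, the method converges linearly for about $e^{sI}$ steps before it loses the first one.

This suggests that a residual should be compared only with residuals that involve the same unknown. Let $N_j=\{i:a_{ij}\neq0\}$ and $d_j=|N_j|$.

\begin{algorithm}[H]
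\caption{Local Double Quantile-Based Randomized Kaczmarz Method (\ldqRK{})}\label{alg:local}
\begin{algorithmic}
\State \textbf{Inputs:} $A,\,b,\,q_0,\,q_1,\,x_0$
\For{$k=0,1,\dots$}
\State $\mathcal A_j\gets$ the rows of $N_j$ whose rank in $N_j$ at $x_k$ lies in $(q_0d_j,\,q_1d_j]$, for each $j\in[n]$
\State Select $i\in\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_n$ uniformly
\State $x_{k+1}\gets x_k+(b_i-\ip{a_i}{x_k})a_i$
\EndFor
\end{algorithmic}
\end{algorithm}

On a matrix without zero entries, \ldqRK{} is \dqRK{}. With linear-time selection, all the sets $\mathcal A_j$ are found in time proportional to the number of nonzero entries of $A$. This is the cost of evaluating the residual.

\begin{theorem}\label{thm:local}
There are $\beta_0,c,C>0$, depending only on $q_0$ and $q_1$, with the following property. Let $A$ be an $s$-sparse Gaussian matrix with $3\leq s\leq n\leq m$. With probability at least $1-C\sqrt{n\ln^3m/m}$, for all $\x$ and $x_0$, and for every $b$ such that each $N_j$ contains at most $\beta_0d_j$ corrupted rows, the iterates of \ldqRK{} satisfy
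\[
\E\|x_k-\x\|^2\leq\Big(1-\frac cn\Big)^k\|x_0-\x\|^2 .
\]
\end{theorem}

The locations and values of the corruptions may depend on $A$, and neither $\beta_0$ nor the rate depends on $s$. A restriction in each column is necessary, because an adversary who controls half of $N_j$ can make two values of the $j$-th unknown indistinguishable.

The proofs use three elementary facts about $\nu$.
\begin{itemize}
\item[(F1)] Given $S$, we have $\ip ae=\|e_S\|\zeta/\sqrt s$, where $\zeta$ is $\sqrt s$ times a coordinate of a uniform unit vector in $\R^s$. Since $s\geq3$, the density of $|\zeta|$ is non-increasing and at most $1$. Also, $\E e^{t\zeta}\leq e^{t^2/2}$.
\item[(F2)] If $j\in S$ and $e_S\neq0$, then $\E[a_j\mid S,\ip ae]=\ip ae\,e_j/\|e_S\|^2$.
\item[(F3)] $\E\,aa^\top$ is $1/n$ times the identity.
\end{itemize}
Here, and whenever a single row $a$ or a single state $e$ is under discussion, the subscript $j$ denotes a coordinate.

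\section{Analysis of the Limit of the Double-Quantile Method}

\subsection{Useful Results}
Let $Q_1(e)$ be the absolute residual of rank $q_1m$ when the error is $e$. The first lemma holds for every row-normalized matrix.

\begin{lem}\label{lem:trap}
There is a number $\Gamma_A$ such that every run of \dqRK{} on $Ax=A\x$ satisfies $\|e_{k'}-e_k\|\leq\Gamma_AQ_1(e_k)$ for all $k'\geq k$. Moreover, $e_k$ converges almost surely to a vector $e_\infty$ with $Q_1(e_\infty)=0$.
\end{lem}

\begin{proof}
There are finitely many sets of rows, so we can choose $h\geq1$ with
\[
\operatorname{dist}(e,\ker A_P)\leq h\max_{i\in P}|\ip{a_i}e|
\]
for all $e$ and all nonempty $P\subseteq[m]$, where $A_P$ consists of the rows in $P$. Let $e=e_k$ and $Q=Q_1(e)$. If $Q=0$, the iterates never move again. Otherwise, one of the $m+1$ intervals $(t,3ht]$ with $t=(3h)^iQ$ and $0\leq i\leq m$ contains no absolute residual. For this $t$, let $P=\{i:|\ip{a_i}e|\leq t\}$, and let $z$ be the projection of $e$ onto $\ker A_P$. Then $|P|\geq q_1m$ and $\|e-z\|\leq ht$.

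On the closed ball of radius $ht$ about $z$, the rows in $P$ have absolute residual at most $ht$. The other rows have absolute residual greater than $3ht-2ht=ht$. Hence only rows in $P$ are admissible there. Their projections fix $z$, so the iterates stay in the ball. This proves the first claim with $\Gamma_A=2h(3h)^m$.

The row of rank $q_1m$ is selected with probability at least $1/m$, so $\sum_k\E\,Q_1(e_k)^2\leq m\|e_0\|^2$. Thus $Q_1(e_k)\to0$ almost surely, and $(e_k)$ is Cauchy by the first claim. Finally, $Q_1$ is continuous.
\end{proof}

Write $|e|_{(1)}\geq\dots\geq|e|_{(n)}$ for the sorted absolute entries of $e$.

\begin{lem}\label{lem:good}
Under the hypotheses of Theorem \ref{thm:limit}, the following hold with probability at least $1-e^{-n}$.
\begin{enumerate}
\item[(i)] Every set of at most $\ell$ columns is avoided by more than $q_1m$ rows.
\item[(ii)] Let $\|e\|_0>\ell$, and let $J$ index the $\ell$ largest absolute entries of $e$. Then some admissible row avoids $J$ and has absolute residual at least $\delta|e|_{(\ell+1)}/(3\sqrt s)$.
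\end{enumerate}
\end{lem}

\begin{proof}
Consider the sets $\{a:t_0<|\ip ae|\leq t_1,\ a_J=0\}$, where $e\in\R^n$, $t_0,t_1\in\R$ and $J\subseteq[n]$. Each is a fixed Boolean combination of four half-spaces, intersected with one of $2^n$ sets. The class therefore has VC dimension $O(n)$. By the uniform law of large numbers \cite[Section 8.3]{HDP} and the bounded differences inequality, with probability at least $1-e^{-n}$ the fraction of rows in every such set is within $C\sqrt{n/m}$ of its $\nu$-measure. By the choice of $m$, this deviation is at most $\eta=\delta^2/(7s)$. Since $\pi_\ell\geq q_1+\delta$, part (i) follows.

For (ii), put $h=|e|_{(\ell+1)}>0$ and $r=\ip ae$. By (F1), the law of $|r|$ under $\nu$ is continuous except for an atom at zero, whose mass is at most $\pi_{\ell+1}\leq q_1-\delta$. Choose $t_0<t_1$ with
\[
\nu(|r|\leq t_0)=q_1-2\delta/3,\qquad \nu(|r|\leq t_1)=q_1-\delta/3 .
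\]
Since $\eta<\delta/3$ and $\delta\leq w$, every row of $A$ with $t_0<|r|\leq t_1$ is admissible.

If $S$ contains one of the $\ell+1$ largest coordinates, the conditional density of $|r|$ is at most $\sqrt s/h$. It follows that $q_1-2\delta/3\leq\pi_{\ell+1}+\sqrt s\,t_0/h$, and so $t_0\geq\delta h/(3\sqrt s)$. It also follows that
\[
\nu(t_0<|r|\leq t_1,\ a_J\neq0)\leq\sqrt s\,(t_1-t_0)/h .
\]
Rows that avoid $J$ have $|r|\leq\sqrt s\,h$, and those among them with $|r|>t_1$ have mass at least $\pi_\ell-q_1\geq\delta$. The contribution of the rows avoiding $J$ to the density of $|r|$ is non-increasing, so it is at least $\delta/(\sqrt s\,h)$ on $(0,t_1]$. Therefore
\[
\nu(t_0<|r|\leq t_1,\ a_J=0)\geq\frac\delta s\,\nu(t_0<|r|\leq t_1,\ a_J\neq0).
\]
The two masses sum to $\delta/3$, so the left side is at least $\delta^2/(6s)>\eta$. Hence this set contains a row of $A$.
\end{proof}

\subsection{The Number of Lost Coordinates}

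\begin{proof}[Proof of Theorem \ref{thm:limit}]
We work on the event of Lemma \ref{lem:good}. Almost surely, no two rows are parallel. By Lemma \ref{lem:trap}, the limit $e_\infty$ exists and $Q_1(e_\infty)=0$. Lemma \ref{lem:good}(ii) then gives $\|e_\infty\|_0\leq\ell$. It remains to prove the reverse inequality when $\ell\geq1$.

We first check that $\|e_k\|_0>\ell$ for every $k$. Suppose that a step $e'=e-ra_i$ with $r=\ip{a_i}e\neq0$ gives $\|e'\|_0\leq\ell$. By Lemma \ref{lem:good}(i), at least $q_1m$ rows $i'\neq i$ avoid the support of $e'$. At $e$, their absolute residuals are $|r\ip{a_{i'}}{a_i}|<|r|$. So row $i$ was not admissible, which is a contradiction.

Call a step \emph{good} if it uses a row as in Lemma \ref{lem:good}(ii). Each step is good with conditional probability at least $1/m$. Let $\Phi(e)=\sum_{j>\ell}|e|_{(j)}^2$, so that $\Phi(e)\leq n|e|_{(\ell+1)}^2\leq n|e|_{(\ell)}^2$. A good step leaves $e_J$ unchanged and lowers $\|e_{J^c}\|^2$ by at least $\delta^2|e|^2_{(\ell+1)}/(9s)$. It therefore does not decrease $|e|_{(\ell)}$, and it multiplies $\Phi$ by at most $1-\delta^2/(9sn)$. Also, $Q_1(e)^2\leq\Phi(e)$ by Lemma \ref{lem:good}(i).

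Consequently there is an $N$, independent of the current state, such that $N$ consecutive good steps end at a vector $e$ with $\Gamma_AQ_1(e)<|e|_{(\ell)}$. Such a run occurs almost surely. After it, Lemma \ref{lem:trap} shows that the $\ell$ largest coordinates of $e$ are nonzero in the limit. The last assertion of the theorem follows from $\pi_1=1-s/n$.
\end{proof}

\section{Analysis of the Error Horizon}

Until the last step of Section \ref{sec:mainproof}, we work in the streaming model under the hypotheses of Theorem \ref{thm:main}. In particular, $s=O(\ln n)$. In the language of Freidlin and Wentzell \cite{FW}, $\Lambda$ is a Hamiltonian and $I$ is a quasipotential, and our exponential test functions come from that theory. We prove all the estimates directly, since we must follow $n$ dependent coordinates at once.

\subsection{Prerequisites}
For a state $e\neq0$ and a row $a$, define
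\[
\sigma=\frac{\|e\|}{\sqrt n},\qquad v_j=\frac{e_j}{\sqrt s\,\sigma},\qquad \xi_j=\sqrt s\,a_j,\qquad \rho=\frac{\ip ae}\sigma=\sum_{j\in S}v_j\xi_j .
\]
Then $\sum_jv_j^2=n/s$. Using primes for values after one step, we have
\begin{equation}\label{eq:step}
\|e'\|^2=\Big(1-\frac{\rho^2}n\Big)\|e\|^2,\qquad v_j'=\Big(v_j-\frac{\rho\xi_j}s\Big)\Big(1-\frac{\rho^2}n\Big)^{-1/2}.
\end{equation}
We write $\E_e$ for the expectation over one step from $e$. The selected row has density $\one_W/w$ with respect to $\nu$, where $W=\{q_0<U(a,e)\leq q_1\}$. Since $W$ depends only on the residual and the label, (F2) also holds under $\E_e$. By (F3) and Chebyshev's inequality, the selected row satisfies
\begin{equation}\label{eq:B}
|\rho|\leq B:=(1-q_1)^{-1/2}.
\end{equation}
Consequently, if $|v_j|\leq L$ and $f$ is Lipschitz, then $|v_j'-v_j|\leq C(|\xi_j|/s+1/n)=o(1)$, and (F1) gives
\begin{equation}\label{eq:crude}
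\E_e(v_j'-v_j)^2\leq\frac C{ns},\qquad \E_e(v_j'-v_j)^4\leq\frac C{ns^3},\qquad \E_e\,e^{s|f(v_j')-f(v_j)|}\leq1+\frac{Cs}n .
\end{equation}
Constants in this section may depend on fixed choices such as $L$ and $f$, unless we say otherwise.

\begin{lem}\label{lem:ham}
There is a $v_*>0$ such that $\kappa(v)>\kappa(0)/2$ on $[0,v_*)$ and $\kappa(v)\leq\kappa(0)/2$ on $[v_*,\infty)$. The function $p$ is continuous, is positive on $(0,v_*)$, and vanishes elsewhere. Moreover, $\Lambda(v,p)<0$ for $0<p<p(v)$, and $\Lambda(v,p)>0$ for $p>p(v)$.
\end{lem}

\begin{proof}
After the substitution $|Z|=e^y$, the number $\kappa(v)$ is a constant times the integral of the log-concave function $\exp(3y-e^{2y}/2)$ over a fixed interval shifted by $-\frac12\ln(1+v^2)$. So $\kappa$ is a log-concave function of $\ln(1+v^2)$. It tends to zero, which gives $v_*$.

The function $\Lambda(v,\cdot)$ is strictly convex, and
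\[
\Lambda(v,0)=0,\qquad \partial_p\Lambda(v,0)=-v\big(\kappa(v)-\kappa(0)/2\big),\qquad \Lambda(v,2v)=\kappa(0)v^2 .
\]
This gives the claims about signs, together with $p(v)\leq2v$. Continuity follows because $\Lambda(v,p)/p$ extends to a jointly continuous function that is strictly increasing in $p$.
\end{proof}

We measure how concentrated the error is by
\[
R(e)=\frac sn\sum_j\min\{v_j^4,v_j^2\}.
\]

\begin{lem}\label{lem:one}
Fix $L,\eta>0$ and a Lipschitz function $f\in C^1(\R)$. There is an $R_0>0$ such that, for large $n$, whenever $R(e)\leq R_0$ and $|v_j|\leq L$,
\begin{align}
\E_e\,\rho^2&=\kappa(0)+\eta_1,\label{eq:one1}\\
\E_e[v_j'-v_j]&=-\frac{v_j}n\Big(\kappa(v_j)-\frac{\kappa(0)}2+\eta_2\Big),\label{eq:one2}\\
\E_e\,e^{s(f(v_j')-f(v_j))}&=1+\frac sn\Big(\Lambda\big(v_j,f'(v_j)\big)+\eta_3\Big),\label{eq:one3}
\end{align}
where $|\eta_1|,|\eta_2|,|\eta_3|\leq\eta$.
\end{lem}

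\begin{proof}
It suffices to show that the errors tend to zero along every sequence with $n\to\infty$, $R(e)\to0$ and $v_j\to v$. Let $D=\sum_{i\in S}v_i^2$. Under $\nu$, the terms with $|v_i|>1$ have total mean at most $R(e)$. The remaining terms have total mean in $[1-R(e),1]$. Their sum has variance at most $R(e)$, because the events $i\in S$ are negatively correlated. So $D\to1$ in probability. In the same way, $D-v_j^2\to1$ conditionally on $j\in S$.

Two coordinates of a uniform unit vector in $\R^s$, multiplied by $\sqrt s$, converge in law to independent standard normal variables $X,Z$. Hence $\rho$ converges in law to $Z$ under $\nu$. Conditionally on $j\in S$, the pair $(\xi_j,\rho)$ converges in law to $(X,vX+Z)$. The quantiles of $|\rho|$ converge to $z_0$ and $z_1$. Under both laws, therefore, $W$ differs from $\{z_0<|\rho|\leq z_1\}$ by an event of vanishing probability. With \eqref{eq:B}, this proves \eqref{eq:one1}.

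By (F2), $\E_e[\rho\xi_j\mid S,\rho]=v_j\rho^2/D=v_j\zeta^2$ when $j\in S$. So \eqref{eq:step} gives
\[
\E_e[v_j'-v_j]=\frac{v_j}n\Big(\frac12\E_e\,\rho^2-\frac1w\E_\nu[\zeta^2\one_W\mid j\in S]+o(1)\Big).
\]
The second term in the parentheses tends to $\kappa(v)$, since $D\to1+v^2$ and $\zeta^2$ is uniformly integrable. This proves \eqref{eq:one2}.

For \eqref{eq:one3}, put $p=f'(v)$. When $j\notin S$, the exponent is $\frac sn(pv\rho^2/2+o(1))$. This event contributes $\frac sn(\kappa(0)pv/2+o(1))$ to the expectation of $e^{s(f(v_j')-f(v_j))}-1$. The event $j\in S$ has $\nu$-probability $s/n$, and on it the exponent is $-p\rho\xi_j+o(1+|\xi_j|)$. Its exponential is uniformly integrable by \eqref{eq:B} and (F1). This event therefore contributes
\[
\frac sn\Big(\frac1w\E\big[(e^{-pXV}-1)\one\{z_0<|V|\leq z_1\}\big]+o(1)\Big),\qquad V=vX+Z .
\]
Given $V$, the variable $X$ is normal with mean $vV/(1+v^2)$ and variance $1/(1+v^2)$. Thus $\E[e^{-pXV}\mid V]=\exp\big((p^2/2-pv)V^2/(1+v^2)\big)$, and the two contributions add up to $\frac sn(\Lambda(v,p)+o(1))$.
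\end{proof}

The next lemma shows that a large coordinate is likely to stay large forever. It makes no assumption on $R(e)$.

\begin{lem}\label{lem:freeze}
Start from a state with $|v_j|\geq L$. With probability at least $1-C_1/L^3$, the value of $|e_j|$ never falls below half of its starting value. The constant $C_1$ depends only on $q_1$.
\end{lem}

\begin{proof}
Let the starting values be $e_j=h>0$ and $\sigma=\sigma_0$, so that $h\geq L\sqrt s\,\sigma_0$. Stop the process when $e_j<h/2$. Consider a state before that time, put $r=\ip ae$, and let $Q_1$ be the $q_1$-quantile of $|r|$ under $\nu$. If $Q_1=0$, nothing moves. Otherwise $\nu(|r|>Q_1)=1-q_1$, while $\nu(|r|>\sqrt2B\sigma_0)\leq(1-q_1)/2$. The density of $|r|$ on $(0,\infty)$ is non-increasing, so it is at least $c/\sigma_0$ on $(0,Q_1]$. Conditionally on $j\in S$, the density of $|r|$ is at most $2\sqrt s/h\leq2/(L\sigma_0)$. Comparing the two densities gives
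\[
\E_e[r^2\one_{j\in S}]\leq\frac{Cs}{nL}\,\E_e[r^2].
\]
The squared steps sum to at most $n\sigma_0^2$. Hence the expected sum of $r^2\one_{j\in S}$ up to the stopping time is at most $Cs\sigma_0^2/L\leq Ch^2/L^3$.

By (F2), $|\E_e[e_j'-e_j]|\leq(2/h)\,\E_e[r^2\one_{j\in S}]$. Also, $(e_j'-e_j)^2\leq r^2\one_{j\in S}$. So the total absolute drift of $e_j$ has mean at most $Ch/L^3$, and its martingale part has variance at most $Ch^2/L^3$. By the inequalities of Markov and Doob, both stay below $h/4$ with probability at least $1-C_1/L^3$.
\end{proof}

\subsection{Crossing the Barrier}
Fix $\ve\in(0,I/4)$ and $L>v_*$. Choose $0<\alpha<v_-<v_*$ and $\theta\in(0,1)$ so that
\[
f_-(v)=\theta\int_0^{|v|}p(t)\,dt\qquad\text{satisfies}\qquad f_-(v_-)-f_-(\alpha)>I-\ve .
\]
Let $M_k$ be the set of coordinates $j$ for which $|v_j|\geq v_-$ at some time up to $k$. Let $\tau$ be the first time at which $R(e_k)>R_0$. The constant $R_0$ is chosen last, small enough for the finitely many uses of Lemma \ref{lem:one} below. The hypothesis on $e_0$ says that initially $\max_j|v_j|=o(1)$.

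We first show that crossings are rare, and that the error stays spread out until the coordinates that have crossed carry a fixed share of it.

\begin{lem}\label{lem:rare}
Let $T$ be at most polynomial in $n$. For large $n$, the following hold.
\begin{enumerate}
\item[(i)] $\E|M_{T\wedge\tau}|\leq(n+T)e^{-s(I-\ve)}$.
\item[(ii)] With high probability, either $\tau>T$ or $\|(e_\tau)_{M_\tau}\|^2\geq\frac12R_0\|e_\tau\|^2$.
\item[(iii)] $\E\|(e_{T\wedge\tau})_{M_{T\wedge\tau}}\|^2\leq C\,(s+T/n)\,\E|M_{T\wedge\tau}|\;\|e_0\|^2/n$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Follow $e^{sf_-(v_j)}$ until time $T\wedge\tau$, or until $j$ enters $M_k$. By Lemma \ref{lem:ham} and the symmetry $\Lambda(-v,-p)=\Lambda(v,p)$, the function $\Lambda(v,f_-'(v))$ has a negative maximum on $\alpha\leq|v|\leq v_-$. So \eqref{eq:one3} shows that the drift there is nonpositive. When $|v_j|<\alpha$, the drift is at most $C(s/n)e^{sf_-(\alpha)}$ by \eqref{eq:crude}. Optional stopping gives
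\[
\PP(j\in M_{T\wedge\tau})\,e^{sf_-(v_-)}\leq(1+CsT/n)\,e^{sf_-(\alpha)} .
\]
Now sum over $j$.

(ii) Let $Y_k=\sum_{j\notin M_k}v_j^4$ at time $k$. Then $Y_0=o(n/s)$, and
\begin{equation}\label{eq:Rsplit}
R(e_k)\leq\frac snY_k+\frac{\|(e_k)_{M_k}\|^2}{\|e_k\|^2}.
\end{equation}
Put $\Delta=\sum_{j\notin M_k}\big((v_j')^4-v_j^4\big)$. Then $Y_{k+1}-Y_k\leq\Delta$, and $|\Delta|\leq C$ because $\sum_j|\xi_j|\leq s$. The function $\kappa(v)-\kappa(0)/2$ has a positive minimum on $|v|\leq v_-$. Combine the inequality $(v+h)^4\leq v^4+4v^3h+8v^2h^2+3h^4$ with \eqref{eq:one2} and \eqref{eq:crude}. For $k<\tau$, this gives
\[
\E_{e_k}\Delta\leq\sum_{j\notin M_k}\Big(-\frac{cv_j^4}n+\frac{Cv_j^2}{ns}+\frac C{ns^3}\Big)\leq-\frac{cY_k}n+\frac C{s^2}.
\]

We finish with a standard drift argument \cite{hajek}. For a large constant $C'$, the last expression is at most $-1/s^2$ whenever $Y_k>y:=\max\{Y_0,C'n/s^2\}$. For a small $c'>0$, the process $\exp(c'Y_k/s^2)$ is then a supermartingale during each excursion above $y$, up to time $\tau$. An excursion starts below $y+C$, so it reaches $y+C+n/s^2$ with probability at most $\exp(-c'n/s^4)$. There are at most $T$ excursions. Hence, with high probability, $Y_k\leq y+C+n/s^2=o(n/s)$ for all $k\leq T\wedge\tau$. Apply \eqref{eq:Rsplit} at time $\tau$.

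(iii) Put $r=\ip ae$. By (F2), $\E_e[ra_je_j]\geq0$. Therefore, at every state of the run,
\[
\E_e[(e_j')^2-e_j^2]\leq\E_e[r^2a_j^2]\leq\frac{B^2\|e_0\|^2}{wn^2}.
\]
A coordinate enters $M_k$ with $|v_j|\leq v_-+1$, and so with $e_j^2\leq Cs\|e_0\|^2/n$. Adding the entry values to the drift over at most $T$ steps proves the claim.
\end{proof}

Next we show that crossings do occur at the predicted rate. Let $\Gamma=e^{s(I+2\ve)}$. Let $\tau_L$ be the first time at which at least $\lceil n/\Gamma\rceil$ coordinates have $|v_j|\geq L$.

\begin{lem}\label{lem:escape}
For large $n$, we have $\E[\tau\wedge\tau_L]\leq C(n+\Gamma)$.
\end{lem}

\begin{proof}
Define
\[
f_+(v)=\int_0^v\Big(p(|t|)+\frac\ve{L+1}\Big)dt,\qquad G(v)=\exp\big(sf_+(\min\{|v|,L+1\})\big),\qquad F=\sum_jG(v_j).
\]
Then $1\leq G\leq G_*:=e^{s(I+\ve)}$, and so $n\leq F\leq nG_*$. Consider a state before time $\tau\wedge\tau_L$.

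By Lemma \ref{lem:ham}, there is a $\gamma>0$ with $\Lambda(v,f_+'(v))\geq2\gamma$ on $[0,L]$. If $0\leq v_j<L$, then $G(v_j')\geq e^{sf_+(v_j')}$. So \eqref{eq:one3} gives
\[
\E_eG(v_j')\geq(1+\gamma s/n)\,G(v_j).
\]
By symmetry, the same bound holds if $-L<v_j<0$. Fewer than $n/\Gamma$ coordinates have $|v_j|\geq L$. For each of them, $G$ can decrease only if $j\in S$, which has probability at most $s/(wn)$. Since $(n/\Gamma)G_*=ne^{-\ve s}=o(F)$, we obtain
\begin{equation}\label{eq:Fdrift}
\E_e[F'-F]\geq\frac{\gamma s}{2n}F .
\end{equation}

For $j\notin S$, we have $0\leq G(v_j')-G(v_j)\leq C(s/n)G(v_j)$. For $j\in S$, the change in $G$ has absolute value at most $\min\{G_*,\,e^{C(1+|\xi_j|)}G(v_j)\}$. Thus the sum of these absolute changes over $j\in S$ is at most $sG_*$, and its mean is at most $C(s/n)F$. It follows that $F'-F\geq-sG_*\geq-\Gamma/2$, and that
\begin{equation}\label{eq:Fvar}
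\E_e(F'-F)^2\leq\frac{Cs^2}nG_*F+\frac{Cs^2}{n^2}F^2=o\Big(\frac sn\Big)F\,(\Gamma+F).
\end{equation}
Since $\ln(1+x)\geq x-x^2$ for $x\geq-1/2$, the bounds \eqref{eq:Fdrift} and \eqref{eq:Fvar} give
\[
\E_e\ln\frac{\Gamma+F'}{\Gamma+F}\geq\frac{\gamma s}{4n}\cdot\frac F{\Gamma+F}\geq\frac{\gamma s}{4(\Gamma+n)} .
\]
The quantity $\ln(\Gamma+F)$ stays in an interval of length at most $\ln G_*=s(I+\ve)$. The claim follows by optional stopping.
\end{proof}

\subsection{The Main Result}\label{sec:mainproof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Normalize $\|e_0\|=1$, and round all times to integers. By \eqref{eq:step}, \eqref{eq:B} and \eqref{eq:one1}, for every $T$ we have
\begin{equation}\label{eq:decay}
\|e_T\|^2\geq e^{-2B^2T/n},\qquad \E\big[\|e_T\|^2\one_{\tau>T}\big]\leq e^{-\kappa(0)T/(2n)} .
\end{equation}

\emph{The case $\lambda>I$.} Take $\ve$ so small that $I+2\ve<\lambda$. Then $\Gamma\leq n$. Apply Lemma \ref{lem:rare} with $T=s^2n$. By parts (i) and (iii), the expectation in (iii) is at most $Cs^4e^{-s(I-\ve)}$. Markov's inequality and part (ii) show that, with high probability,
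\begin{equation}\label{eq:either}
\tau>s^2n\qquad\text{or}\qquad\|e_\tau\|^2\leq e^{-s(I-2\ve)} .
\end{equation}
Together with \eqref{eq:decay}, this gives $H\leq\|e_{s^2n}\|^2\leq e^{-s(I-2\ve)}$ with high probability.

For the lower bound, let $T=n\sqrt s$. Up to time $T$, the squared error is at least $e^{-2B^2\sqrt s}$. So \eqref{eq:either} implies that $\tau>T$ with high probability. Lemma \ref{lem:escape} then gives $\tau_L\leq T$ with high probability. Apply Lemma \ref{lem:freeze} at time $\tau_L$. By Markov's inequality, with probability at least $1-2C_1/L^3$, at least half of the coordinates with $|v_j|\geq L$ keep half their size forever. In that event,
\[
H\geq\frac n{2\Gamma}\cdot\frac{L^2s}{4n}\,e^{-2B^2\sqrt s}\geq e^{-s(I+3\ve)} .
\]
Since $\ve$ can be arbitrarily small and $L$ arbitrarily large, the first limit follows.

\emph{The case $\lambda<I$.} Take $\ve<\min\{\lambda/10,(I-\lambda)/2\}$. First let $T=e^{s(I-2\ve)}$, so that $T/n\to\infty$. By Lemma \ref{lem:rare}(i), the set $M_{T\wedge\tau}$ is empty with high probability. By part (ii), $\tau>T$ with high probability. Hence \eqref{eq:decay} gives, with high probability,
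\[
\ln\frac1H\geq\ln\frac1{\|e_T\|^2}\geq\frac{\kappa(0)T}{4n}=e^{s(I-\lambda-2\ve+o(1))}.
\]

Now let $T=e^{s(I+3\ve)}$. By Lemma \ref{lem:escape}, $\tau\wedge\tau_L\leq T$ with high probability. By Lemma \ref{lem:rare}(i), $\E|M_{T\wedge\tau}|\leq2e^{4\ve s}$, so $|M_{T\wedge\tau}|\leq\sqrt n$ with high probability. Here $\lceil n/\Gamma\rceil=1$, so every coordinate has $|v_j|<L$ before time $\tau_L$. Before that time, any $\sqrt n$ coordinates carry at most a fraction $L^2s/\sqrt n=o(1)$ of $\|e\|^2$. By Lemma \ref{lem:rare}(ii), the event that $\tau\leq T$ and $\tau<\tau_L$ therefore has vanishing probability. So $\tau_L\leq T$ with high probability. Lemma \ref{lem:freeze} and \eqref{eq:decay} now show that, with probability at least $1-C_1/L^3-o(1)$,
\[
\ln\frac1H\leq\ln n+\frac{2B^2T}n=e^{s(I-\lambda+3\ve+o(1))}.
\]
The second limit follows.

\emph{Finite matrices.} The upper bounds on the error were attained by time $s^2n+e^{sI}$, and the lower bounds hold at all times. It therefore suffices to show that, for $K\leq m^{1/3}$, the first $K$ iterates of the two models have total variation distance $o(1)$. In the finite model, the law includes the randomness of $A$. Ties among zero residuals do not affect the law of the iterates, so we may break them by labels in both models.

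With respect to $K$ independent labelled rows, the selected rows $a^1,\dots,a^K$ of the streaming model have density
\[
w^{-K}\prod_{k=1}^K\one\{q_0<U(a^k,e_{k-1})\leq q_1\}.
\]
Put $\eta=m^{-2/5}$. Outside a set of streaming probability at most $2K\eta/w=o(1)$, every $U(a^k,e_{k-1})$ lies in $(q_0+\eta,q_1-\eta)$. Fix such a sequence and place it in $K$ distinct rows of $A$. The sequence determines $e_0,\dots,e_K$, and the other $m-K$ rows are independent of it. Since $K=o(\eta m)$, Hoeffding's inequality shows that each $a^k$ is admissible at its turn, except with total probability $2Ke^{-c\eta^2m}=o(1)$. Summing over the placements, the density of this sequence in the finite model is at least
\[
(1-o(1))\,\frac{m(m-1)\cdots(m-K+1)}{(wm)^K}=(1-o(1))\,w^{-K}.
\]
This gives the required bound on the total variation distance.
\end{proof}

\section{Analysis of the Local Double-Quantile Method}

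\subsection{Prerequisites}
In this section, constants depend only on $q_0$ and $q_1$. Let $S_i$ be the support of row $i$, and put
\[
d=\frac{ms}n,\qquad \eta=\frac{\min\{w,1-q_1\}}{20},\qquad c_0=\frac\eta{32},\qquad j_0=\Big\lceil\frac{\eta n}s\Big\rceil,\qquad \omega_i(e)=\frac{\|e_{S_i}\|}{\sqrt s}.
\]
We may assume that $m\geq Cn\ln^3m$ for a large $C$, since Theorem \ref{thm:local} is otherwise vacuous.

\begin{lem}\label{lem:matrix}
With probability at least $1-C\sqrt{n\ln^3m/m}$, the following hold.
\begin{enumerate}
\item[(i)] $\sigma_{\max}^2(A)\leq2m/n$, and $|d_j-d|\leq\eta d$ for every $j$.
\item[(ii)] $|\bigcup_{j\in J}N_j|\geq(1-2\eta)d|J|$ whenever $|J|\leq j_0$.
\item[(iii)] $\sum_i\omega_i(e)^2\,\one\{|\ip{a_i}e|<c_0\omega_i(e)\}\leq\eta\frac mn\|e\|^2$ for every $e\in\R^n$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from (F3) and the matrix and scalar Chernoff bounds \cite{tropp}. By inclusion and exclusion, a row meets a given $J$ with $|J|\leq j_0$ with probability at least $(1-\eta/2)s|J|/n$. So (ii) fails with probability at most $\sum_{k\geq1}n^ke^{-cdk}$. These failure probabilities are at most $Cne^{-cm/n}$, which is within the stated bound.

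For (iii), we use a chaining argument of the kind in \cite{RV}. Condition on supports with all $d_j\leq2d$, so that $\sum_i\omega_i(e)^2\leq2(m/n)\|e\|^2$. Let
\[
\phi_i(e)=\Big(\omega_i(e)-\frac{|\ip{a_i}e|}{2c_0}\Big)_+ .
\]
The sum in (iii) is at most $4\sum_i\phi_i(e)^2$. By (F1), $\E\phi_i(e)^2\leq2c_0\omega_i(e)^2$. On the unit ball we therefore have $4\sum_i\E\phi_i(e)^2\leq\eta m/(2n)$.

Define the seminorm $\|x\|_*=\max_i\max\{\omega_i(x),|\ip{a_i}x|\}$, which is at most $\|x\|$. For $e,\tilde e$ in the unit ball,
\[
\Big(\sum_i\big(\phi_i(e)^2-\phi_i(\tilde e)^2\big)^2\Big)^{1/2}\leq C\sqrt{m/n}\,\|e-\tilde e\|_* .
\]
Let $\mathcal N(t)$ be the covering number of the Euclidean unit ball at radius $t\leq1$ in $\|\cdot\|_*$, and let $g$ be a standard normal vector. The dual Sudakov inequality \cite[Section 3.3]{LT} states that $t\sqrt{\ln\mathcal N(t)}\leq C\,\E\|g\|_*$. Here $\E\|g\|_*\leq C\sqrt{\ln m}$. A volume estimate also gives $\ln\mathcal N(t)\leq n\ln(3/t)$. Use the volume bound for $t<n^{-1/2}$ and the Sudakov bound otherwise. Symmetrization and Dudley's inequality \cite[Section 8.1]{HDP} yield
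\[
\E\sup_{\|e\|\leq1}\sum_i\big(\phi_i(e)^2-\E\phi_i(e)^2\big)\leq C\sqrt{\frac mn}\int_0^1\sqrt{\ln\mathcal N(t)}\,dt\leq C\sqrt{\frac mn}\,\ln^{3/2}m .
\]
By Markov's inequality, the supremum is at most $\eta m/(8n)$ with the stated probability. This proves (iii).
\end{proof}

A single local quantile can be far larger than a typical residual. The next lemma shows that corrupted rows still cannot take much advantage of this. Let $\mathcal C$ be the set of corrupted rows. For a point $x$, put $e=x-\x$ and $r_i=\ip{a_i}x-b_i$.

\begin{lem}\label{lem:harm}
Suppose the conclusions of Lemma \ref{lem:matrix} hold, and $|\mathcal C\cap N_j|\leq\beta d_j$ for every $j$, where $\beta\leq\eta$. Then, at every $x$,
\[
\sum_{i\in\mathcal A\cap\mathcal C}r_i^2\leq C\beta\,\frac mn\,\|e\|^2 .
\]
\end{lem}

\begin{proof}
Let $t_j=\max_{i\in\mathcal A_j}|r_i|$, and relabel the columns so that $t_1\geq\dots\geq t_n$. Fix $k\leq j_0$. For each $j\leq k$, remove from $N_1\cup\dots\cup N_k$ the corrupted rows of $N_j$ and the rows of rank at most $q_1d_j$ in $N_j$. The number of remaining rows is at least
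\[
\big(1-2\eta-(q_1+\beta)(1+\eta)\big)dk\geq\tfrac12(1-q_1)dk,
\]
and each of them has $|\ip{a_i}e|=|r_i|\geq t_k$. Therefore
\[
\frac{2m}n\|e\|^2\geq\|Ae\|^2=\int_0^\infty\big|\{i:\ip{a_i}e^2>u\}\big|\,du\geq\frac{(1-q_1)d}2\sum_{j\leq j_0}t_j^2 .
\]
Thus $\sum_{j\leq j_0}t_j^2\leq C\|e\|^2/s$. In particular, $t_{j_0}^2\leq C\|e\|^2/n$.

An admissible row either lies in $\mathcal A_j$ for some $j\leq j_0$, or has $|r_i|\leq t_{j_0}$. Also, $|\mathcal C|\leq\beta\sum_jd_j/s=\beta m$. Hence
\[
\sum_{i\in\mathcal A\cap\mathcal C}r_i^2\leq\sum_{j\leq j_0}\beta d_jt_j^2+\beta m\,t_{j_0}^2\leq C\beta\,\frac mn\,\|e\|^2 .\qedhere
\]
\end{proof}

\subsection{The Bound on \ldqRK{}}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We work on the event of Lemma \ref{lem:matrix}, with $\beta_0\leq\eta$. Each $N_j$ contains at least $(w-\beta_0)d_j-1\geq wd/2$ rows that are admissible and uncorrupted. This is the property that a global quantile lacks. It gives
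\[
\sum_{i\in\mathcal A\setminus\mathcal C}\omega_i(e)^2=\sum_j\frac{e_j^2}s\,\big|(N_j\cap\mathcal A)\setminus\mathcal C\big|\geq\frac w2\cdot\frac mn\|e\|^2 .
\]
By Lemma \ref{lem:matrix}(iii),
\[
\sum_{i\in\mathcal A\setminus\mathcal C}\ip{a_i}e^2\geq c_0^2\Big(\frac w2-\eta\Big)\frac mn\|e\|^2\geq\frac{c_0^2w}4\cdot\frac mn\|e\|^2 .
\]
A step with row $i$ changes $\|e\|^2$ by $r_i^2-2r_i\ip{a_i}e$, which equals $-\ip{a_i}e^2$ if $i\notin\mathcal C$. For the corrupted rows we use the Cauchy--Schwarz inequality, Lemma \ref{lem:matrix}(i) and Lemma \ref{lem:harm}. Altogether,
\[
\sum_{i\in\mathcal A}\big(r_i^2-2r_i\ip{a_i}e\big)\leq-\Big(\frac{c_0^2w}4-C\sqrt{\beta_0}\Big)\frac mn\|e\|^2 .
\]
Choose $\beta_0$ so that the factor in parentheses is at least $c=c_0^2w/8$. The sum is then nonpositive and $|\mathcal A|\leq m$, so one step multiplies the expected squared error by at most $1-c/n$. Induction on $k$ completes the proof.
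\end{proof}

\section{Final Remarks}

Theorem \ref{thm:main} shows that the lower quantile affects the accuracy as well as the speed. Let $Y$ have density proportional to $y^2e^{-y^2/2}$ on $(z_0,z_1]$. A change of variables in \eqref{eq:ham} gives
\[
\frac{\Lambda(v,p)}{\kappa(0)}=\frac{pv}2-\frac1{2\sqrt{1+v^2}}\int_{(v-p)^2/(1+v^2)}^{v^2/(1+v^2)}\E\,e^{tY^2/2}\,dt .
\]
Raising either quantile makes $Y$ stochastically larger, which lowers the right side for $0<p<2v$. Hence $I$ is strictly increasing in both $q_0$ and $q_1$.

For the quantiles used in \cite{BM}, this effect is small. A coarse quadrature, which plays no part in the proofs, gives the following approximate values.
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
Method & Speed $\kappa(0)$ & Critical sparsity $(\ln n)/I$\\
\hline
\qRK{}, $q_1=0.8$ & $0.44$ & $5.1\ln n$\\
\dqRK{}, $q_0=0.6$, $q_1=0.8$ & $1.11$ & $4.7\ln n$\\
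\hline
\end{tabular}
\end{center}
The two methods have similar horizon exponents, while \dqRK{} descends about $2.5$ times as fast. This agrees qualitatively with the behavior reported in \cite{BM}.

Our results concern sparse Gaussian matrices, and they make no claim about the particular test matrices of \cite{BM}, for which limited redundancy may be a further obstacle. Theorem \ref{thm:local} needs only a nearly linear number of rows. Theorems \ref{thm:limit} and \ref{thm:main} need much taller matrices, and for a finite matrix Theorem \ref{thm:main} describes the error only up to iteration $m^{1/3}$. The size of the horizon when $m$ is proportional to $n$, and its behavior at the critical value $\lambda=I$, remain open.

\end{document}
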